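# Arbitrary iteration profiles of orthogonal multi-matching pursuit under RIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal multi-matching pursuit, OMMP($M$), adds $M$ atoms in each iteration. Let $T(M)$ be the number of iterations it needs to recover a given $s$-sparse signal. Xu asked how $T(M)$ depends on $M$ and gave upper bounds under RIP. We show that the values of $T$ at different $M$ can be prescribed independently, even for Gaussian matrices. Fix $3\le M_0\le K$ and $\eta>0$. Let $A$ be a column-normalized $m\times N$ Gaussian matrix with $C(K,\eta)\,s\log^3N\le m\le N^{c}$, where $c>0$ is an absolute constant. With probability tending to one as $s\to\infty$, every function $\{M_0,\dots,K\}\to[1/M_0,1-1/M_0]$ is within $\eta$ of $M\mapsto T(M)/s$ for some fast-decaying signal. In particular, replacing $M\ge3$ by $M+1$ can multiply the number of iterations by almost $M-1$. For designed matrices with an arbitrarily small RIP constant $\delta$, we prescribe $T$ exactly on a finite range of $M$. Any values between $1+\lceil (s-1)/M\rceil$ and $s$ occur for a given $\alpha$-decaying signal with $\alpha>2/\delta$. Any values between $3$ and order $\log s$ occur for a signal with entries $\pm1$ and $s/2\le M\le 2s/3$.

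## 1. Introduction

### 1.1. Orthogonal matching pursuit and its multi-atom version

Let $A$ be a real $m\times N$ matrix with $\ell_2$-normalized columns $a_1,\dots,a_N$, and let $\mathbf x\in\mathbb R^N$ have support $S$ of size $s$. We write $P_\Lambda$ for the orthogonal projection onto the span of $\{a_j\}_{j\in\Lambda}$, and $P_\Lambda^\perp=I-P_\Lambda$.

The algorithm OMMP($M$) receives $\mathbf y=A\mathbf x$ and an initial feature set $\Lambda^0$. It obtains $\Lambda^{\ell+1}$ by adding to $\Lambda^\ell$ the $M$ indices with the largest correlations $|\langle a_i,P^\perp_{\Lambda^\ell}\mathbf y\rangle|$. Its estimate $\mathbf x^\ell$ is the least squares solution supported on $\Lambda^\ell$. The case $M=1$ is orthogonal matching pursuit (OMP). The general case appears under several names in [8, 10, 14].

**Definition 1.** The *iteration profile* of $(A,\mathbf x)$ is the function
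$$T(M):=\min\{\ell:\ \mathbf x^\ell=\mathbf x\},$$
where $\mathbf x^\ell$ is computed by OMMP($M$) with $\Lambda^0=\emptyset$.

The matrix $A$ satisfies $(k,\delta)$-RIP if $\big|\|A\mathbf z\|_2^2-\|\mathbf z\|_2^2\big|\le\delta\|\mathbf z\|_2^2$ for all $k$-sparse $\mathbf z$. A signal is *$\alpha$-decaying* if, after sorting by magnitude, each nonzero entry is at least $\alpha$ times the next.

Earlier work follows two lines. The first asks when every iteration finds a correct atom. This requires an RIP constant of order $\sqrt{M/s}$; see [4, 11, 16] for sharp conditions. The second keeps the RIP constant absolute and counts iterations. For OMP, $30s$ iterations suffice [19], and so do $\lceil2.8s\rceil$ under a smaller constant [15].

For OMMP, Xu [18] gives three bounds on $T(M)$ under RIP and spark conditions. Here $C_0=\max_S|x_j|/\min_S|x_j|$.

- For all signals, $T(M)\le\max\{s,8s/M\}$. See also [13].
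- For $M\le\sqrt s$, $T(M)\le8(C_0^2+2)s/M$.
- For $M\le 2s/(C_0^2+2)$, $T(M)\le\lceil(8s/M)\log_2(2(s+1))\rceil$.

We quote these for comparison and do not use them.

### 1.2. Iteration profiles and main results

One stated aim of [18] is to understand how the number of iterations is related to $M$. The bounds above are nonincreasing in $M$, and the experiments in [18] show large savings when $M$ grows. Each bound, however, concerns one value of $M$ at a time. This leaves two questions.

**Question 1.** *For a fixed matrix and signal, is $T(M)$ nonincreasing up to a constant factor? Which functions are iteration profiles?*

**Question 2.** *If irregular profiles exist, do they require specially constructed matrices?*

Our main theorem shows that nearly arbitrary profiles occur for Gaussian matrices with a number of rows that is linear in $s$ up to logarithms.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $3\le M_0\le K$ be integers, let $0<\eta<1$, and suppose that*
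$$s\ge CK^2/\eta,\qquad CK^7\eta^{-2}s\log^3N\le m\le N^c.\tag{1}$$
*Let $A$ be obtained by normalizing the columns of an $m\times N$ standard Gaussian matrix. Let $f:\{M_0,\dots,K\}\to[1/M_0,\,1-1/M_0]$ be any function. Then, with probability at least $1-N^{-c}-e^{-c\eta s/K}$, there is a $10$-decaying signal $\mathbf x$ with $\|\mathbf x\|_0=s$ such that*
$$|T(M)-f(M)s|\le\eta s\qquad\text{for all }M_0\le M\le K.$$

Apply the theorem with $\eta/2$ to each member of a finite $\eta/2$-net of functions. This gives the following.

**Corollary 1.** *Fix $M_0,K,\eta$ as in Theorem 1. There is $C'=C'(K,\eta)$ such that, if $C's\log^3N\le m\le N^c$, then with probability tending to one as $s\to\infty$, a single matrix $A$ admits such a signal for every $f$.*

We next fix the signal and design the matrix. The profile can then be prescribed exactly, over a wider range of values.

**Theorem 2.** *Let $0<\delta<1$, $\alpha>2/\delta$ and $s,K\ge2$. Let $x_1,\dots,x_s$ be nonzero reals with $|x_j|\ge\alpha|x_{j+1}|$. Let $f(2),\dots,f(K)$ be any integers with*
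$$1+\lceil (s-1)/M\rceil\le f(M)\le s.$$
*Then there is a square matrix $A$ with normalized columns and $\|A^TA-I\|\le\delta$ such that, for $\mathbf x=(x_1,\dots,x_s,0,\dots,0)$, we have $T(M)=f(M)$ for all $2\le M\le K$.*

The same effect is present without any decay, that is, when $C_0=1$.

**Theorem 3.** *Let $0<\delta<1$, $R=\lfloor4/\delta^2\rfloor+1$ and $s\ge6R$. Let $x_1,\dots,x_s\in\{\pm1\}$. For each integer $M\in[s/2,2s/3]$, let $f(M)$ be any integer with*
$$3\le f(M)\le 2+\lfloor\log_R(s/6)\rfloor .$$
*Then there is a square matrix $A$ with normalized columns and $\|A^TA-I\|\le\delta$ such that, for $\mathbf x=(x_1,\dots,x_s,0,\dots,0)$, we have $T(M)=f(M)$ for all these $M$.*

Constant profiles show that the bound $s$, the dependence on $C_0$, and the logarithmic factor in the three bounds of [18] cannot be removed. The theorems say more: the slow behaviour can be placed on any subset of the stated values of $M$, while the remaining values are fast.

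**Remark 1.** The ranges in Theorems 1 and 2 are close to the largest possible. Trivially $T(M)\ge s/M$. For an upper bound, let $A$ satisfy $((M+1)s+1,\delta)$-RIP with $\delta\le1/3$, and let $\mathbf x$ be $2$-decaying. The correlations outside a feature set $\Lambda$ with $\#\Lambda\le Ms$ are given by Schur complements of Gram matrices, whose eigenvalues lie in $[1-\delta,1+\delta]$. Hence, for $i\notin\Lambda$,
$$|\langle a_i,P_\Lambda^\perp\mathbf y\rangle-x_i|\le\delta\|\mathbf x_{S\setminus\Lambda}\|_2\le1.16\,\delta\max_{j\notin\Lambda}|x_j|.$$
So every iteration selects a correct atom, and $T(M)\le s$.

If $|x_j|=\alpha^{-j}$ with $2\le\alpha\le1/(3\delta)$, the same estimate puts two correct atoms in the first batch when $M\ge2$. Then $T(M)<s$, so the condition $\alpha>2/\delta$ has the right order.

**Remark 2.** In all three theorems, RIP holds at an order that covers every selected atom. The matrices in Theorems 2 and 3 can be made wide by passing to $\mathrm{diag}(A,B)$, where $B$ is a normalized wide RIP matrix in which any $M$ columns are independent. The new columns have zero correlation and do not change the profile.

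**Remark 3.** Theorem 1 is a worst-case statement about the signal. The signal depends on $A$ and has a very large dynamic range, which we do not quantify. We claim nothing about the random signals used in the experiments of [18]. The powers of $K$ and $\log N$ in (1) are not optimized.

**Remark 4.** That more resources can slow an algorithm down is classical in scheduling [6] and paging [2]. The form of our statements follows the theorem that any nonincreasing convergence curve is possible for GMRES [7]. The closest example that we know for batch greedy methods is in [9], where batches of size two give a worse coverage value than batches of size one. We know of no published result on which iteration profiles OMMP can have.

Our proofs borrow three standard tools: sequential Gaussian conditioning [1, 3], decoupling of a greedy algorithm from a column it has not selected [12], and a version of the quotient property of Gaussian matrices [17].

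## 2. An example

Take $M_0=100$, $K=200$ and $\eta=0.001$. Let $f(M)=0.01$ for prime $M$ and $f(M)=0.99$ otherwise. By Theorem 1, a typical Gaussian matrix satisfying (1) admits a signal that OMMP(101) recovers in at most $0.011s$ iterations, while OMMP(100) and OMMP(102) each need at least $0.989s$.

More generally, take $M_0=M$, $K=M+1$ and $\eta$ small. Then the ratio $T(M+1)/T(M)$ can be made as close to $M-1$ as we wish. By Remark 1, it cannot exceed $M$ for these signals.

The idea of the construction is as follows. When the residual is dominated by one atom $a_q$, the algorithm selects $q$ together with the $M-1$ columns most correlated with $a_q$. If we put those columns in the support with tiny coefficients, they are found at no extra cost.

Now give another atom $a_p$ ten times the coefficient of $a_q$. If $p$ has been selected already, nothing changes. Otherwise $a_p$ dominates the residual and the tiny coefficients are missed. They must later be found one per iteration. The appendices use this device to test the value of $M$.

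## 3. Extension

The bounds of [18] allow a nonempty initial feature set, and they improve as $\#(S\setminus\Lambda^0)$ decreases. The actual number of iterations can move in the opposite direction.

**Theorem 4.** *Let $A$ and the parameters be as in Theorem 1. With probability at least $1-\eta-N^{-c}-e^{-c\eta s/K}$, there is a $10$-decaying signal $\mathbf x$ with $\|\mathbf x\|_0=s$ such that, for every $M_0\le M\le K$:*

1. *with $\Lambda^0=\emptyset$, OMMP($M$) needs at most $(1/M_0+\eta)s$ iterations;*
2. *with $\Lambda^0$ consisting of the position of the largest entry of $\mathbf x$, it needs at least $(1-1/M_0-\eta)s$ iterations.*

## Appendix A. Lemmas

### A.1. Gaussian matrices

Assume (1) with $c=10^{-3}$ and $C$ large. Then $N$ exceeds any prescribed absolute constant. Write $a_i=g_i/\|g_i\|_2$, where the $g_i$ are independent standard Gaussian vectors, and set
$$\lambda=\sqrt{\log N},\qquad\gamma=\frac{\eta}{16K},\qquad\Delta=\frac{\gamma}{3K^2\lambda},\qquad\delta_0=\frac{\Delta}{200\lambda}<10^{-5}.$$

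We build the support by a *schedule*, which is a sequence of stages. Initially no index is *used* or *released*. Stage $t$ does three things.

1. It picks a *center* $q_t$, which becomes used. The center is either an unused released index or the *fresh* index. The fresh index is the smallest one that is unused and on no list so far. In particular $q_1=1$.
2. Let $u_1,\dots,u_t$ be the Gram–Schmidt orthonormalization of $g_{q_1},\dots,g_{q_t}$. For unused $i$, put $\xi_{it}=\langle g_i,u_t\rangle$. The *list* $\mathcal L_t$ consists of the $K+1$ unused indices with the largest $|\xi_{it}|$, in decreasing order. The stage is *regular* if consecutive values of $|\xi_{it}|$ on the list differ by at least $\Delta$.
3. It picks at most two unused released indices as *masks*, which become used. It then releases the first $d_t\le K$ entries of $\mathcal L_t$. An irregular stage has no masks and $d_t=0$.

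All choices follow a fixed rule based on the lists seen so far and their regularity. The *block* $B_t$ consists of the masks and the center. Its elements receive weights $\omega_j=1,\frac1{10},\frac1{100}$ in this order, as far as needed, with the center last.

The schedule is *aborted* as soon as a list meets an earlier list, or more than $s$ indices would be used or released. Thus there are at most $s$ stages. The schedule is *completed* if it ends without being aborted, exactly $s$ indices are used, and every released index is used.

Let $\mathcal F_t$ be generated by the columns $g_j$ with $j\in B_1\cup\dots\cup B_t$ and by the lists $\mathcal L_1,\dots,\mathcal L_t$, including the values $\xi_{il}$ for $i\in\mathcal L_l$. For $i$ unused after stage $t$, write
$$g_i=\mu_i^t+\zeta_i^t,$$
where $\mu_i^t=\xi_{il}u_l$ if $i\in\mathcal L_l$ for some $l\le t$, and $\mu_i^t=0$ otherwise.

**Lemma 1.** *Suppose the schedule is not aborted by the end of stage $t$, and let $i$ be unused at that time. If the vector $v$ is determined by $\mathcal F_t$ and the columns other than $g_i$, then*
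$$\mathbb P\big(|\langle\zeta_i^t,v\rangle|>\theta\|v\|_2\ \big|\ \mathcal F_t\big)\le2e^{-\theta^2/2}\qquad(\theta>0).$$
*Also, given $\mathcal F_{t-1}$ and $g_{q_t}$, the variables $\xi_{it}$ are independent standard normal.*

*Proof.* We show by induction that, given $\mathcal F_t$, the unused columns are independent, and each has the following independent components.

- The coordinate $\xi_{il}$, for $l\le t$, is known if $i\in\mathcal L_l$. Otherwise it is standard normal, conditioned on its modulus being at most the last value on $\mathcal L_l$.
- The component orthogonal to $u_1,\dots,u_t$ is standard Gaussian in that subspace.

Revealing $g_{q_{t+1}}$ does not change the law of the other columns. It determines $u_{t+1}$, which is orthogonal to $u_1,\dots,u_t$. So the $\xi_{i,t+1}$ are independent standard normals, independent of all other components. Revealing the largest $K+1$ of them in modulus, with their indices, leaves the rest independent and truncated as described. Revealing the masks again does not affect the other columns. This completes the induction.

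A symmetrically truncated standard normal $\xi$ satisfies $\mathbb Ee^{\theta\xi}=\mathbb E\cosh(\theta\xi)\le e^{\theta^2/2}$. Given $\mathcal F_t$, the vector $v$ is independent of $g_i$. The tail bound now follows from Markov's inequality. ∎

We next define an idealized version of the algorithm, in which later blocks do not contribute to the residual. A *run* is specified by $M\in\{M_0,\dots,K\}$ and $\Lambda_0\in\{\emptyset,\{1\}\}$. At stage $t$, put $U_t=B_t\setminus\Lambda_{t-1}$.

If $U_t=\emptyset$, the run *skips* the stage, and $\Lambda_t=\Lambda_{t-1}$. Otherwise put
$$r_t=P^\perp_{\Lambda_{t-1}}\sum_{j\in U_t}\omega'_ja_j,\qquad\omega_j'=\frac{\omega_j}{\max_{k\in U_t}\omega_k},$$
with $\omega'_j=0$ for $j\notin U_t$. The run then selects $U_t$ and the $M-\#U_t$ indices outside $\Lambda_{t-1}\cup U_t$ with the largest $|\langle a_i,r_t\rangle|$. Adding these to $\Lambda_{t-1}$ gives $\Lambda_t$. Note that $B_1\cup\dots\cup B_t\subset\Lambda_t$ and $\#\Lambda_t\le Ks$.

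**Lemma 2.** *With probability at least $1-N^{-c}-e^{-\gamma s/3}$, the following hold for all stages carried out. In (E4) and (E5), the run is arbitrary and $t$ is a stage that it does not skip.*

- **(E1)** *$A$ satisfies $(5Ks,\delta_0)$-RIP, and $|\sqrt m/\|g_i\|_2-1|\le\delta_0$ for all $i$.*
- **(E2)** *For every unit vector $v$, at least $2K$ indices satisfy $|\langle g_i,v\rangle|\ge\lambda/2$.*
- **(E3)** *The lists are disjoint, all $|\xi_{it}|\le3\lambda$, and at most $2\gamma s$ stages are irregular.*
- **(E4)** *If $i\notin\Lambda_{t-1}\cup B_t$, then $|\langle\zeta_i^t,r_t-u_t\rangle|\le4\lambda\|r_t-u_t\|_2$.*
- **(E5)** *If $t'>t$ and $i\in B_{t'}\setminus\Lambda_{t-1}$, then $|\langle\zeta_i^{t'-1},r_t\rangle|\le\lambda\|r_t\|_2/10$.*

*Proof.* (E1). By [5, Theorem 9.2], there is an absolute constant $C_1$ such that $m^{-1/2}(g_1,\dots,g_N)$ satisfies $(k,\delta')$-RIP with probability at least $1-\epsilon$ whenever
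$$m\ge C_1\delta'^{-2}\big(k\log(eN/k)+\log(2/\epsilon)\big).$$
By (1), this applies with $k=5Ks$, $\delta'=\delta_0/3$ and $\epsilon=1/N$. Normalizing the columns gives (E1).

(E2). Take a $1/(4\sqrt m)$-net of the unit sphere with at most $(9\sqrt m)^m$ points. Split the indices into $2K$ groups, each of size at least $N^{5/6}$. For a net point $v$, we have $\mathbb P(|\langle g_i,v\rangle|\ge\lambda)\ge N^{-2/3}$. So, except with probability
$$2K(9\sqrt m)^me^{-N^{1/6}}\le1/N,$$
every group contains such an index for every net point. On (E1) we have $\|g_i\|_2\le2\sqrt m$, so passing to a general $v$ loses at most $1/2\le\lambda/2$.

(E3). By Lemma 1, each list is a uniformly random set of $K+1$ unused indices, given the past. Two lists therefore meet with probability at most $2(K+1)^2s^2/N$. Some $|\xi_{it}|$ exceeds $3\lambda$ with probability at most $2sN^{-7/2}$.

Let $Y_1\ge Y_2\ge\cdots$ be the ordered values of $|\xi_{it}|$ at one stage, and let $Z$ be standard normal. Given $Y_{\nu+1}=y$, the $\nu$ larger values are, up to order, independent copies of $|Z|$ conditioned on $|Z|>y$. The normal hazard rate at $y$ is at most $y+1$, so each of them lies below $y+\Delta$ with probability at most $(y+1)\Delta$. Since $\mathbb EY_1\le2\lambda$,
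$$\mathbb P(Y_\nu-Y_{\nu+1}<\Delta)\le\nu\Delta(2\lambda+1)\le3K\Delta\lambda\qquad(\nu\le K).$$
Hence each stage is irregular with conditional probability at most $3K^2\Delta\lambda=\gamma$. By Chernoff's bound, more than $2\gamma s$ stages are irregular with probability at most $e^{-\gamma s/3}$.

(E4) and (E5). Let $i$ be unused after stage $t''\ge t$. Define $r_t^{(i)}$ by performing the same run with column $i$ deleted. This vector is determined by $\mathcal F_{t''}$ and the columns other than $g_i$. If $i\notin\Lambda_{t-1}$, the deletion has not affected the run, so $r_t^{(i)}=r_t$.

For (E4), apply Lemma 1 with $t''=t$, $v=r_t^{(i)}-u_t$ and $\theta=4\lambda$. A union bound over runs, stages and indices gives failure probability at most $4KsN^{-7}$.

For (E5), apply Lemma 1 with $t''=t'-1$, $v=r_t^{(i)}$ and $\theta=\lambda/10$. An index of $B_{t'}$ is either the fresh index or an index released before stage $t'$. These candidates form an $\mathcal F_{t'-1}$-measurable set of size at most $s+1$. The failure probability is therefore at most
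$$4Ks^2(s+1)N^{-1/200}\le m^3N^{-1/200}\le N^{-1/500}.$$

Apart from $e^{-\gamma s/3}$, the failure probabilities sum to at most $N^{-c}$. ∎

**Lemma 3.** *Suppose that (E1)–(E5) hold and the schedule is completed. Then, almost surely:*

*(i) At stage $t$, a run selects indices of later blocks only if $U_t=\{q_t\}$. In that case, the indices of later blocks that it selects are exactly the first $\min\{d_t,M-1\}$ indices released at stage $t$.*

*(ii) There is a $10$-decaying signal $\mathbf x$ with support $\bigcup_tB_t$ and largest entry $x_1$ that has the following property. For every run, OMMP($M$) with initial feature set $\Lambda_0$ recovers $\mathbf x$ in exactly as many iterations as there are stages that the run does not skip.*

*Proof.* Let $j\notin\Lambda$ and $\#\Lambda\le Ks$. By (E1), $\|P_\Lambda a_j\|_2\le\delta_0/\sqrt{1-\delta_0}\le2\delta_0$. It follows that $\|u_l-a_{q_l}\|_2\le4\delta_0$ for every $l$. Since $\sum_j\omega'_j\le1.11$, it also follows that, for all $i$ and $l$,
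$$0.99\le\|r_t\|_2\le1.01,\qquad|\langle a_i,r_t\rangle-\omega_i'|\le5\delta_0,\qquad|\langle u_l,r_t\rangle|\le\omega'_{q_l}+10\delta_0.\tag{2}$$

(i) Let $i\in B_{t'}\setminus\Lambda_{t-1}$ with $t'>t$. If $i$ is a fresh center, then $\mu_i^{t'-1}=0$. Otherwise $i$ was released at some stage $l$, and $\mu_i^{t'-1}=\xi_{il}u_l$.

We have $\omega'_{q_l}=0$ for $l\ne t$. We also have $\omega'_{q_t}\le0.1$ unless $U_t=\{q_t\}$, because the center has the smallest weight in its block. So, unless $U_t=\{q_t\}$ and $i$ was released at stage $t$, (2), (E3) and (E5) give
$$|\langle g_i,r_t\rangle|\le3\lambda(0.1+10\delta_0)+0.101\lambda\le0.41\lambda .$$
By (E2), at least $2K$ indices $j$ satisfy $|\langle g_j,r_t\rangle|\ge0.49\lambda$. None of them lies in $\Lambda_{t-1}$, and at most three lie in $U_t$. By (E1), all of them have larger correlation than $i$ after normalization. Hence $i$ is not selected.

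Now let $U_t=\{q_t\}$ and $d_t\ge1$. Then stage $t$ is regular and $\|r_t-u_t\|_2\le6\delta_0$. For $i\notin\Lambda_{t-1}\cup B_t$, (E3) and (E4) give
$$|\langle g_i,r_t\rangle-\xi_{it}|\le(3\lambda+4\lambda)\cdot6\delta_0.$$
Therefore, by (E1),
$$|\sqrt m\,\langle a_i,r_t\rangle-\xi_{it}|\le50\delta_0\lambda=\Delta/4 .$$
By the previous paragraph, the indices released at stage $t$ were not selected at earlier stages. By regularity, they have the largest correlations outside $B_t$, in the order of the list. The run has $M-1$ places to fill, which proves (i).

(ii) By (2), the indices of $U_t$ have strictly larger correlation with $r_t$ than all others. Almost surely there are no ties among the indices outside $\Lambda_{t-1}\cup U_t$. Indeed, for each of the finitely many choices of $\Lambda$, $U$ and the weights, the residual is nonzero and independent of the columns outside $\Lambda\cup U$.

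Put $x_j=\rho^t\omega_j$ for $j\in B_t$, where $0<\rho\le10^{-3}$. This signal is $10$-decaying. Suppose OMMP($M$) has feature set $\Lambda_{t-1}$ and $U_t\neq\emptyset$. The earlier blocks lie in $\Lambda_{t-1}$, so the residual is a positive multiple of $r_t+O(\rho)$. For small $\rho$, the next feature set is therefore $\Lambda_t$. There are finitely many runs and stages, so one value of $\rho$ serves for all of them.

Finally, by (E1), the least squares solution equals $\mathbf x$ exactly when the feature set contains the support. ∎

### A.2. Designed matrices

Let $S$ and $W$ be disjoint finite sets, and let $\mathbf x\in\mathbb R^S$ have positive entries. Let $H$ be a symmetric matrix on $S$ with nonnegative entries and zero diagonal, such that
$$\|H\|<\delta<1,\qquad b:=\mathbf x-H\mathbf x\ge0 .$$
Let $\phi\in\mathbb R^W$, and let $Q$ be a symmetric matrix on $W$ with zero diagonal. Extend all of these by zeros to $S\cup W$.

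Given $\Lambda\subset S\cup W$, call $i\in S\setminus\Lambda$ *visible* if $b_i>0$ or if $H_{ij}>0$ for some $j\in\Lambda$. Otherwise call it *hidden*. A hidden index has *score* $0$. An index $w\in W\setminus\Lambda$ has score $\phi_w+\sum_{k\in\Lambda}Q_{wk}$.

**Lemma 4.** *There is a square matrix $A$ with normalized columns indexed by $S\cup W$ and $\|A^TA-I\|\le\delta$ that has the following properties. For every $\Lambda$ not containing $S$, the correlations $\langle a_i,P_\Lambda^\perp A\mathbf x\rangle$ with $i\notin\Lambda$ are positive, and:*

*(i) visible indices have larger correlation than all other indices;*

*(ii) among the other indices, a higher score gives a larger correlation;*

*(iii) for $\Lambda=\emptyset$ and $i\in S$, the correlation increases strictly with $b_i$.*

*Proof.* For $\varepsilon>0$, put
$$G=I-H+\varepsilon(\mathbf 1\mathbf 1^T-Q)+\varepsilon^2(\phi\mathbf 1_S^T+\mathbf 1_S\phi^T).$$
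Every diagonal entry of $G$ equals $1+\varepsilon$. For small $\varepsilon$, the matrix $A=(G/(1+\varepsilon))^{1/2}$ has normalized columns and satisfies $\|A^TA-I\|\le\delta$.

Fix $\Lambda$. Let $\mathbf x^\Lambda$ be the least squares solution on $\Lambda$, and put $z=\mathbf x-\mathbf x^\Lambda$. The correlations are proportional to $h=Gz$, and $h$ vanishes on $\Lambda$. We use twice the fact that principal submatrices of $I-H$ have nonnegative inverses, by the Neumann series.

As $\varepsilon\to0$, $z$ tends to a vector $z^0$. This vector vanishes on $W$, equals $\mathbf x$ on $S\setminus\Lambda$, and satisfies $((I-H)z^0)_j=0$ for $j\in\Lambda$. Hence $z^0\ge0$ and $\sigma:=\mathbf 1^Tz^0>0$. Put
$$\tau=\varepsilon\mathbf 1^Tz+\varepsilon^2\phi^Tz=\varepsilon\sigma+o(\varepsilon).$$

For $i\in S$, we have $h_i=b_i-((I-H)\mathbf x^\Lambda)_i+\tau$. Applying this on $\Lambda\cap S$, where $h$ vanishes, gives $x^\Lambda_j\ge\tau$ for $j\in\Lambda\cap S$. For $i\in S\setminus\Lambda$, it gives
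$$h_i=\tau+b_i+\sum_{j\in\Lambda\cap S}H_{ij}x_j^\Lambda .$$
Thus $h_i=\tau$ if $i$ is hidden. If $i$ is visible, then $h_i-\tau$ is at least a positive constant times $\varepsilon$. The same formula proves (iii).

For $w\in W$, we have
$$h_w=z_w+\varepsilon\mathbf 1^Tz-\varepsilon(Qz)_w+\varepsilon^2\phi_w\mathbf 1_S^Tz.$$
Here $z_w=0$ for $w\notin\Lambda$. For $w\in\Lambda$, the equation $h_w=0$ gives $z_w=-\varepsilon\sigma+o(\varepsilon)$. Substituting, we obtain for $w\in W\setminus\Lambda$
$$h_w=\tau+\varepsilon^2\sigma\Big(\phi_w+\sum_{k\in\Lambda}Q_{wk}\Big)+o(\varepsilon^2).$$
This proves positivity, (i) and (ii) for small $\varepsilon$. There are finitely many $\Lambda$, so one value of $\varepsilon$ serves for all of them. ∎

## Appendix B. Proof of Theorem 1

Put $n=\lfloor(1-\eta/2)s/M_0\rfloor$, so that
$$0\le s-nM_0\le\eta s/2+M_0.\tag{3}$$
Write $M_0f(M)=1+(1-\theta_M)(M_0-2)$ with $\theta_M\in[0,1]$. By (1), we have $n\ge K$. We can therefore choose *distinct* integers $n_M\in[0,n]$ with $|n_M-\theta_Mn|\le K$, for $M_0\le M\le K$.

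Say that a run *holds* a released index if it selects that index at the stage that releases it. In this appendix, "run $M$" means the run with parameter $M$ and $\Lambda_0=\emptyset$. For a completed schedule on the event of Lemma 2, Lemma 3(i) gives the following rule.

> If run $M$ holds every mask of stage $t$ and does not hold the center, then it holds exactly the first $\min\{d_t,M-1\}$ indices released at stage $t$. Otherwise it holds none of them. An index of the support that is not held is first selected at the stage of its own block.

We now specify the schedule in four steps.

**Step 1.** Use fresh centers until a stage is regular. At that stage release one index $p_1$, with no masks. Every run $M$ holds $p_1$.

**Step 2.** For each $M\in\{M_0,\dots,K\}$, carry out the following three stages. If one of them is irregular, abandon the attempt and start again with (a).

- (a) Use a fresh center and no masks. Release $M$ indices $w_1,\dots,w_M$.
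- (b) Use the center $w_M$ and the mask $w_{M-1}$. Release one index $w'$.
- (c) Use the center $w'$ and no masks. Release one index $v_M$.

Run $M'$ holds $w_\nu$ if and only if $\nu\le M'-1$. So it holds $w_{M-1}$ but not $w_M$ if and only if $M'=M$. Hence run $M$ is the only one that holds $w'$. It follows that *every run except run $M$ holds $v_M$*.

**Step 3.** For $k=1,\dots,n$, use fresh centers until a stage is regular. At that stage use the mask $p_k$. If $k=n_M+1$ for some $M$, use $v_M$ as a second mask; there is at most one such $M$. Release $M_0-1$ indices. Call the first one $p_{k+1}$, and let $R_k$ be the set of the other $M_0-2$.

By induction on $k$, run $M$ holds $p_{k+1}$ and all of $R_k$ when $k\le n_M$. For $k=n_M+1$ it lacks $v_M$, and for larger $k$ it lacks $p_k$. So it holds neither $p_{k+1}$ nor any index of $R_k$ when $k>n_M$.

**Step 4.** Make each remaining unused released index the center of a stage with no masks and $d_t=0$. Then add such stages with fresh centers until $s$ indices are used.

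We check that the schedule is completed on the event of Lemma 2. The lists are disjoint by (E3), so it remains to count the indices that are used or released in Steps 1–3.

- The regular stage of Step 1 contributes $2$ indices.
- Each successful attempt in Step 2 contributes at most $K+3$.
- The regular stages of Step 3 contribute $nM_0$ in total.
- Each irregular stage, together with the attempt that it ends, contributes at most $K+2$.

So the total never exceeds
$$nM_0+2+K(K+3)+2\gamma s(K+2)\le(1-\eta/2)s+3K^2+\eta s/4\le s .$$
Hence the schedule is not aborted, and Step 4 completes it.

Let $\mathbf x$ be the signal of Lemma 3(ii). Then $T(M)$ is the number of stages that run $M$ does not skip. The run skips none of the $n$ regular stages of Step 3, because their centers are fresh. It skips a stage of Step 4 with center in $R_k$ if and only if $k\le n_M$.

The blocks of these two kinds of stages contain at least $2n+n(M_0-2)=nM_0$ indices. So there are at most $s-nM_0$ other stages, and
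$$0\le T(M)-\big(n+(n-n_M)(M_0-2)\big)\le s-nM_0 .$$
By the choice of $n_M$, the expression in brackets differs from $f(M)nM_0$ by at most $K^2$. Also, $0\le f(M)s-f(M)nM_0\le s-nM_0$. With (3) and (1), we obtain
$$|T(M)-f(M)s|\le\eta s/2+M_0+K^2\le\eta s .$$
The probability bound follows from Lemma 2, since $\gamma/3\ge c\eta/K$. ∎

## Appendix C. Proofs of Theorem 2 and Theorem 3

After changing the signs of columns, we may assume that $\mathbf x$ is positive on $S$. Both theorems follow from one application of Lemma 4.

**The matrix $H$.** Suppose that $S$ is partitioned into a possibly empty set $S_0$ and nonempty layers $S_1,\dots,S_L$, where $L\ge2$. Put $t_l=\|\mathbf x_{S_l}\|_2$, and suppose that $t_{l+1}\le t_l/\alpha$ for $1\le l<L$, where $\alpha>2/\delta$. Let $e_l=\mathbf x_{S_l}/t_l$, extended by zeros. Define
$$\beta_{L-1}=\frac{t_L}{t_{L-1}},\qquad\beta_{l-1}=\frac{t_l-\beta_lt_{l+1}}{t_{l-1}}\quad(2\le l<L),$$
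$$H=\sum_{l=1}^{L-1}\beta_l(e_le_{l+1}^T+e_{l+1}e_l^T).$$
Downward induction gives $0<\beta_l\le1/\alpha$. Hence $\|H\|\le2/\alpha<\delta$. The recursion also gives
$$b=\mathbf x-H\mathbf x=\mathbf x_{S_0}+(1-\beta_1t_2/t_1)\,\mathbf x_{S_1}.$$
Thus an unselected index of $S$ is visible if and only if it lies in $S_0\cup S_1$ or in a layer adjacent to a layer that meets $\Lambda$.

**The scores.** Let $W$ consist of indices $k_1,\dots,k_J$ and $w_1,\dots,w_D$. Let $D_1,\dots,D_J$ be nonnegative integers, to be chosen below, and take $D$ large enough to exceed all of them and to leave a full batch available at every iteration. Put $\chi_0(d)=0$. For $j\ge1$, put $\chi_j(d)=1$ if $d\le D_j$, and $\chi_j(d)=-1$ otherwise. Define
$$\phi_{k_j}=J+1-j,\qquad Q_{w_dk_j}=\chi_j(d)-\chi_{j-1}(d),\qquad Q_{k_1k_j}=-(J+2D+1)\quad(j\ge2).$$
Make $Q$ symmetric, and set all other entries of $\phi$ and $Q$ to zero. Let $A$ be the matrix given by Lemma 4.

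If $\Lambda\cap W=\emptyset$, then $k_1,k_2,\dots$ have positive and decreasing scores, and all other scores are zero.

Suppose instead that $\Lambda$ contains $k_1,\dots,k_j$, with $j\ge1$, and no other $k_i$. By telescoping, an unselected $w_d$ has score $\chi_j(d)$. Every unselected $k_i$ has score at most $J-(J+2D+1)+2D<0$.

**The iterations.** Suppose that OMMP($M$) has reached the feature set $S_0\cup S_1\cup\{k_1,\dots,k_j\}$, where $j\ge1$. Suppose also that $M\ge\#S_l$ for all $l\ge2$, and that
$$D_j=\sum_{l=2}^{l_M}(M-\#S_l)$$
for some $l_M\in\{1,\dots,L\}$.

By Lemma 4, the next $l_M-1$ iterations select the layers $S_2,\dots,S_{l_M}$, one per iteration. Each of these batches is filled up with indices $w_d$ of score $1$. After that, all remaining indices of $W$ have negative score, so only indices of $S$ are selected until $S$ is exhausted. The number of further iterations is therefore exactly
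$$l_M-1+\Big\lceil\frac1M\sum_{l>l_M}\#S_l\Big\rceil.\tag{4}$$
If different values of $M$ lead to different values of $j$, then the numbers $l_M$ can be chosen independently.

*Proof of Theorem 2.* Take $S_0=\emptyset$, $S_l=\{l\}$, $L=s$ and $J=K-1$. The first iteration of OMMP($M$) selects $1,k_1,\dots,k_{M-1}$, so $j=M-1$. By (4),
$$T(M)=l_M+\lceil(s-l_M)/M\rceil .$$
As $l_M$ goes from $1$ to $s$, this expression goes from $1+\lceil(s-1)/M\rceil$ to $s$ in steps of $0$ or $1$. Choose $l_M$ so that it equals $f(M)$. ∎

*Proof of Theorem 3.* Take $\alpha=\sqrt R$, $L=1+\lfloor\log_R(s/6)\rfloor$, $\#S_l=R^{L-l}$ and $J=s$. The layers contain at most $2R^{L-1}\le s/3$ indices in total. Let $S_0$ consist of the remaining indices of $S$, so that $\#S_0\ge2s/3\ge M$.

By Lemma 4(iii), the first iteration selects $M$ indices of $S_0$. The second selects the rest of $S_0\cup S_1$ together with $k_1,\dots,k_j$, where
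$$j=2M-\#S_0-\#S_1\in[1,s].$$
Different values of $M$ give different values of $j$. For $1\le l_M\le L-1$, (4) gives $T(M)=l_M+2$. Choose $l_M=f(M)-2$. ∎

## Appendix D. Proof of Theorem 4

Use the schedule and the signal of Appendix B with $f\equiv1/M_0$. The first assertion follows from Theorem 1.

Stage 1 is regular with probability at least $1-\gamma\ge1-\eta$, and then it releases $p_1$. Its block is $\{1\}$, and $x_1$ is the largest entry of the signal. A run with $\Lambda_0=\{1\}$ skips this stage, so by Lemma 3(i) it does not hold $p_1$. By induction, it holds no $p_k$ and no index of any $R_k$.

This run therefore skips none of the $n$ regular stages of Step 3, and none of the $n(M_0-2)$ stages with centers in $\bigcup_kR_k$. By Lemma 3(ii) and (3), OMMP($M$) needs at least
$$n(M_0-1)\ge(1-1/M_0-\eta)s$$
iterations. ∎
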